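# Coherence and efficiency of parametric risk measurement procedures

Claude

*Autonomous unpublished manuscript*

**Abstract**

A parametric risk figure is obtained by fitting a model and evaluating a risk measure at the fitted distribution. We ask for which models this figure, as a function of the data, satisfies the coherence axioms. First consider a regular model with a positive density on the real line, location and scale parameters, and finitely many shape parameters. We show that the best efficiency of a monotone, regular, asymptotically linear estimator of Value at Risk or Expected Shortfall tends to zero as the confidence level tends to one. Under a second moment condition, Expected Shortfall has an efficient, subadditive and homogeneous estimator at every level if and only if the model is Gaussian. We then consider one fixed risk measure and a location-scale family with a continuous positive density obeying a power tail bound. The maximum likelihood procedure is monotone for infinitely many sample sizes exactly when the density is an asymmetric exponential power of exponent at least one, with the risk measure located at its mode. The coherent procedures are expectiles, and subadditivity alone forces the density to be log-concave.

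Keywords: coherent risk measures, effective risk measure, maximum likelihood, sensitivity function, expected shortfall, expectile.

## 1 Introduction

The axioms of Artzner et al. [2] concern a risk measure evaluated at a known distribution, whereas capital is computed from data. Cont, Deguest and Scandolo [7] observed that estimating a distribution and then applying a risk measure amounts to applying another functional, the *effective risk measure*, to the empirical distribution. They studied its robustness and its sensitivity function, and found a conflict between robustness and subadditivity.

In that conflict, subadditivity is a property of the risk measure one starts from. For a parametric procedure, the effective risk measure may have quite different properties. Under the Gaussian model, Value at Risk (VaR) and Expected Shortfall (ES) at the usual levels both become the mean plus a positive multiple of the standard deviation. Estimation has made VaR subadditive and has deprived ES of monotonicity. This raises a question: **which statistical models produce monotone, subadditive or coherent risk figures?**

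We give two answers. The first concerns regular models with a positive density on $\mathbb R$, location and scale parameters, and any finite number of shape parameters. It applies to all regular asymptotically linear estimators. Monotone estimators have vanishing efficiency at high confidence levels (Theorem 1). Under a second moment condition, the Gaussian model is the only one in which ES has efficient, subadditive and homogeneous estimators at all levels (Theorem 2).

The second answer concerns maximum likelihood (ML) in location-scale families, the setting of [7], and a single risk measure. We assume only a positive continuous density with a power tail bound. We find all monotone procedures and all coherent ones (Theorem 3 and Corollary 1). We also show that subadditivity requires a log-concave density, and give an exact criterion for it in the smooth case (Theorem 4).

The closest earlier work is that of Aichele, Cialenco, Jelito and Pitera [1]. They impose the axioms on estimators, represent coherent estimators as suprema of linear ones, and show that particular Gaussian and generalized Pareto plug-in estimators are not coherent. Our results concern all models in the classes above, and they identify the exceptions.

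Expectiles are known to be the only coherent generalized quantiles [4] and the only elicitable coherent risk measures [16, 17]. Those results do not cover our estimators, which are one coordinate of a joint minimizer. Characterizations of distributions in the tradition of Gauss [8] prescribe a formula for the ML estimator, while we prescribe only an inequality. Order-preserving location functionals, including M-functionals, are studied by Bickel and Lehmann [5]. Sufficient conditions for ML estimators to preserve stochastic order are given in [3].

Section 2 fixes the terminology. Section 3 treats general parametric models and Section 4 treats location-scale families. Section 5 computes the asymptotic cost of monotonicity for Gaussian VaR, and Section 6 discusses the results.

## 2 Risk measures and risk estimators

### 2.1 Notations

Observations are losses, so our sign convention is opposite to that of [7]. We write $x_+=\max(x,0)$, $x_-=(-x)_+$ and $r_q(x)=(x-q)_+$. A *test function* is an element of $C_c^\infty(\mathbb R)$. For a function or generalized function $g$, we write $g[h]=\int gh\,dx$ for its action on a test function $h$.

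A *risk measure* is a distribution-based functional with $\rho(\mu+sX)=\mu+s\rho(X)$ for $\mu\in\mathbb R$ and $s>0$. The main examples, for $\alpha\in(0,1)$, are

$$\mathrm{VaR}_\alpha(F)=F^{-1}(1-\alpha),\qquad \mathrm{ES}_\alpha(F)=\min_v\Big\{v+\frac1\alpha\int r_v\,dF\Big\}.\tag{1}$$

The minimum is attained at $v=\mathrm{VaR}_\alpha(F)$ [13].

### 2.2 Coherent risk estimators

**Definition 1.** A map $T_n:\mathbb R^n\to\mathbb R$ is

1. *monotone* if $T_n(\mathbf x)\le T_n(\mathbf y)$ whenever $x_i\le y_i$ for all $i$;
2. *subadditive* if $T_n(\mathbf x+\mathbf y)\le T_n(\mathbf x)+T_n(\mathbf y)$;
3. *homogeneous* if $T_n(\lambda\mathbf x)=\lambda T_n(\mathbf x)$ for $\lambda>0$;
4. *coherent* if it has these three properties and commutes with the addition of constants.

An estimator $(T_n)_{n\ge1}$ has one or several of these properties if $T_n$ has them for infinitely many $n$.

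With this convention, our negative results hold for every sufficiently large sample size.

### 2.3 An exchange construction

One coupling will serve to test both monotonicity and subadditivity. Let $\pi$ be a density that is continuous and positive on an open interval $I$. Let $\kappa$ be a probability density in $C_c^\infty$, put $\kappa_u=\kappa(\cdot-u)$, and take $u<v$ such that $\kappa_u$ and $\kappa_v$ are supported in $I$.

Let $U$ have density $\kappa$ and let $t>0$ be small. With probability $t$ set $(X,Y)=(u+U,v+U)$. With probability $t$ set $(X,Y)=(v+U,u+U)$. Otherwise draw $X=Y$ from the density proportional to $\pi-t\kappa_u-t\kappa_v$. Then $X$ and $Y$ both have density $\pi$, while

$$\begin{aligned}\max(X,Y)&\sim\pi+th_1, & h_1&=\kappa_v-\kappa_u,\\ (X+Y)/2&\sim\pi+th_2, & h_2&=2\kappa_{(u+v)/2}-\kappa_u-\kappa_v.\end{aligned}\tag{2}$$

If $g[h_1]\ge0$ for all such choices, every mollification of $g$ is nondecreasing, so $g$ is a nondecreasing function on $I$. Likewise, if $g[h_2]\le0$ for all such choices, then $g$ is a convex function on $I$. We identify functions that agree almost everywhere.

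## 3 Efficient risk estimators in parametric models

### 3.1 Regular models and sensitivity functions

Consider distributions $F_\theta$ with densities

$$f_\theta(x)=\frac1s f_\xi\Big(\frac{x-\mu}{s}\Big),\qquad\theta=(\mu,s,\xi),$$

where the shape parameter $\xi$ ranges over an open subset of $\mathbb R^k$, $k\ge0$. Fix $\theta_0=(0,1,\xi_0)$, with distribution $F$ and density $f$. Inner products and norms are those of $L^2(F)$.

**Definition 2** (Regular model)**.** The model is *regular* at $\theta_0$ if $f$ is positive and locally absolutely continuous on $\mathbb R$, and the model is differentiable in quadratic mean at $\theta_0$ with nonsingular information. The first two components of its score $\dot\ell\in L^2(F)^{k+2}$ are

$$\psi=-f'/f,\qquad\chi=x\psi-1.$$

Let $\mathcal T$ be the span of the components of $\dot\ell$, and let $P$ be the orthogonal projection onto $\mathcal T$. Scores have mean zero, so $P$ annihilates constants.

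**Definition 3** (Regular estimator)**.** Let $\theta\mapsto\rho(F_\theta)$ be differentiable at $\theta_0$. An estimator of $\rho$ is *regular*, with *sensitivity function* $g\in L^2(F)$, if $g$ has mean zero and, for IID data with law $F$,

$$T_n=\rho(F)+\frac1n\sum_{i=1}^n g(X_i)+o_P(n^{-1/2}),\qquad\langle g,\dot\ell\rangle=\nabla_\theta\rho(F_\theta)\big|_{\theta_0}.\tag{3}$$

Its *efficiency* is $\|Pg\|^2/\|g\|^2$. It is *efficient* if $g\in\mathcal T$.

These are the usual regular asymptotically linear estimators, and the efficiency is the Cramér–Rao bound divided by the asymptotic variance. The ML estimator is efficient under standard conditions [15, Theorem 5.39]. Since $\rho(F_\theta)=\mu+s\rho(F_{0,1,\xi})$, condition (3) gives

$$\langle g,\psi\rangle=1,\qquad\langle g,\chi\rangle=\rho(F).\tag{4}$$

We will also use, for monotone or convex $g\in L^2(F)$, the identities

$$\langle g,\psi\rangle=\int f\,dg,\qquad\langle g,\chi\rangle=\int xf\,dg.\tag{5}$$

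To check them, note that $\psi f=-f'$ and $\chi f=-(xf)'$ are integrable. Hence $f$ and $xf$ have limits at $\pm\infty$, and these vanish because $f$ is integrable. For monotone $g$, write $g-g(0)$ as an integral of $dg$ and apply Fubini's theorem. A convex function in $L^2(F)$ is a sum of two monotone functions in $L^2(F)$.

**Lemma 1.** *The sensitivity function of a monotone regular estimator is nondecreasing. That of a subadditive and homogeneous regular estimator is convex.*

*Proof.* Take $n$ independent copies of the pair in (2), with $\pi=f$ and $t=n^{-1/2}$. Let $Z_i=\max(X_i,Y_i)$ if $j=1$, and $Z_i=(X_i+Y_i)/2$ if $j=2$. Since $h_j/f$ is bounded, the law of $\mathbf Z$ is contiguous to $F^{\otimes n}$. The expansion (3) therefore holds for $\mathbf Z$ too, and

$$\sqrt n\,\big(T_n(\mathbf Z)-T_n(\mathbf X)\big)=n^{-1/2}\sum_i\big(g(Z_i)-g(X_i)\big)+o_P(1).$$

The normalized sum has mean $g[h_j]$ and variance $O(t)$. So the left side tends to $g[h_j]$ in probability, and the same holds with $\mathbf Y$ in place of $\mathbf X$.

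Monotonicity gives $g[h_1]\ge0$. Subadditivity and homogeneity give $2T_n(\mathbf Z)\le T_n(\mathbf X)+T_n(\mathbf Y)$ for $j=2$, whence $g[h_2]\le0$. □

### 3.2 Monotonicity

**Theorem 1** (Monotonicity conflicts with efficiency)**.** *Let the model be regular at $\theta_0$. For every $\varepsilon>0$ there is $R<\infty$ such that, for every risk measure with $\rho(F)\ge R$, every monotone regular estimator of $\rho$ has efficiency at most $\varepsilon$.*

*Proof.* Suppose not. Then there are risk measures with $\rho_j(F)\to\infty$ and, by Lemma 1, nondecreasing sensitivity functions $g_j$ with $\|Pg_j\|^2>\varepsilon\|g_j\|^2$. By (4), $\|g_j\|\ge\rho_j(F)/\|\chi\|\to\infty$.

Along a subsequence, $u_j=g_j/\|g_j\|$ converges weakly to some $u$. Nondecreasing functions of mean zero form a closed convex set, so $u$ belongs to it. By (4) and (5),

$$\int f\,du=\langle u,\psi\rangle=\lim_j\frac1{\|g_j\|}=0.$$

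As $f>0$, the function $u$ is constant, hence zero. Since $P$ has finite rank, $\|Pu_j\|\to0$, a contradiction. □

Both $\mathrm{VaR}_\alpha(F)$ and $\mathrm{ES}_\alpha(F)$ tend to infinity as $\alpha\to0$. Thus no regular model has a monotone efficient estimator of either at small $\alpha$.

### 3.3 Subadditivity

We first need to know when an orthogonal projection preserves convexity. Step 1 below is the standard argument that the range of a positive projection is a lattice [14]; see [11] for shape-preserving projections in general. Steps 2 and 3 use orthogonality.

**Lemma 2.** *Let $F$ have a positive continuous density $f$ and finite variance. Let $W\subset L^2(F)$ be a finite-dimensional subspace orthogonal to the affine functions, with orthogonal projection $Q$. Suppose that $Qr_q$ is convex for every $q\in\mathbb R$. Then either $\dim W\le1$, or every element of $W$ is continuous and piecewise affine, with locally finitely many knots.*

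*Proof.* Assume $d=\dim W\ge2$. For $e\in W$ put $a_e(q)=\langle r_q,e\rangle$. Then

$$a_e'(q)=-\int_q^\infty ef,\qquad a_e''=ef.$$

In particular $a_e\equiv0$ only if $e=0$, so the functions $Qr_q$ span $W$. Hence all elements of $W$ are continuous and $a_e\in C^2$. The convex elements of $W$ form a closed cone $\mathcal K$, which spans $W$ and contains no line.

*Step 1: the cone is simplicial.* Let $w\in L^2(F)$ be convex, with second derivative measure $w''$. Up to an affine function,

$$w(x)=\int_{q>0}(x-q)_+\,w''(dq)+\int_{q\le0}(q-x)_+\,w''(dq).$$

Since $(q-x)_+-r_q(x)$ is affine, Fubini's theorem gives

$$\langle w,e\rangle=\int a_e(q)\,w''(dq),\qquad e\in W.\tag{6}$$

Thus $Qw=\int Qr_q\,w''(dq)\in\mathcal K$.

Order $W$ by $\mathcal K$. Given $u,v\in\mathcal K$, choose $w$ whose second derivative is the minimum of the measures $u''$ and $v''$. Subtracting tangents at $0$ shows that $w\in L^2(F)$. The functions $u-w$ and $v-w$ are convex, so $Qw$ is a lower bound of $u$ and $v$. If $z\in W$ is another lower bound, then $w-z$ is convex, so $Qw-z\in\mathcal K$. Hence $u$ and $v$ have an infimum, and by translation so does every pair in $W$.

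Yudin's theorem states that a finite-dimensional vector lattice with closed cone is order isomorphic to $\mathbb R^d$ [14, Chapter II]. So $\mathcal K$ is generated by a basis $u_1,\dots,u_d$. Let $e_1,\dots,e_d\in W$ be the dual basis, put $a_j=a_{e_j}$, and let $\Sigma_i$ be the support of $u_i''$. Since $Qr_q=\sum_ja_j(q)u_j$, each $a_j$ is nonnegative. Applying (6) to $\langle u_i,e_j\rangle=0$ gives

$$a_j=0\text{ on }\Sigma_i\qquad(i\ne j).\tag{7}$$

*Step 2: the $a_j$ have no common zero.* Call $e\in W$ *balanced* on an interval $J$ if $\int_Jef=\int_Jxef=0$. If $a_j(z)=0$, then also $a_j'(z)=0$. So $e_j$ is balanced on $(z,\infty)$, and therefore on $(-\infty,z)$. We use the following fact.

(∗) *If $e$ is convex, balanced and not identically zero on $J$, then it takes a negative value in $J$ and is positive at each finite endpoint of $J$.*

Indeed, $e$ takes both signs. If it were nonpositive at an endpoint, convexity would make it change sign exactly once, at some $x_1$. Then $\int_J(x-x_1)ef\ne0$, which is impossible.

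Now suppose that all $a_j$ vanish at $z$. Then every element of $W$, in particular $u_1$, is balanced on both sides of $z$. It is nonzero on at least one side, so $u_1(z)>0$ by (∗). It is then nonzero on both sides, and takes a negative value on each. This contradicts convexity.

*Step 3: the zeros of each $a_j$ are isolated.* Let $J$ be a component of $\{a_j>0\}$. The function $e_j$ is balanced on $J$. It is not identically zero there, because $a_j$ is positive on $J$ and tends to zero at both ends. By (7) and the expansion $e_j=\sum_i\langle e_j,e_i\rangle u_i$,

$$e_j''=\|e_j\|^2u_j''\ge0\quad\text{on }J.$$

A nonzero affine function cannot be balanced, so $J$ meets $\Sigma_j$. Moreover, (∗) gives $a_j''>0$ at each finite endpoint of $J$. Such an endpoint is therefore an isolated zero.

Let $Z$ be the closed set of accumulation points of zeros of $a_j$. It is not all of $\mathbb R$. If it is nonempty, choose $z\in Z$ that is an endpoint of a component $O$ of $\mathbb R\setminus Z$. By the previous paragraph, $z$ is not an endpoint of a component of $\{a_j>0\}$. So the isolated zeros in $O$ accumulate at $z$, and entire components of $\{a_j>0\}$ lie arbitrarily close to $z$. Each of them meets $\Sigma_j$, so $z\in\Sigma_j$. By (7), $z$ is then a zero of every $a_i$, contrary to Step 2. Hence $Z$ is empty.

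Since $d\ge2$, (7) now shows that every $\Sigma_i$ is locally finite. □

**Theorem 2** (Characterization of the Gaussian model)**.** *Let the model be regular at $\theta_0$, with second moments bounded near $\theta_0$. The following are equivalent:*

1. *for every $\alpha\in(0,1)$, $\mathrm{ES}_\alpha$ has an estimator that is efficient at $\theta_0$, subadditive and homogeneous;*
2. *there is no shape parameter, and $F$ is Gaussian.*

*Proof.* "2 ⇒ 1". The ML estimator is the sample mean plus a positive multiple of the sample standard deviation, and the latter is a seminorm.

"1 ⇒ 2". Fix $\alpha$, and put $q=\mathrm{VaR}_\alpha(F)$ and $q_\theta=\mathrm{VaR}_\alpha(F_\theta)$. By convexity of the objective in (1),

$$0\le q+\frac1\alpha\int r_q\,dF_\theta-\mathrm{ES}_\alpha(F_\theta)\le\frac{|q_\theta-q|\,|F_\theta(q)-F(q)|}{\alpha}=o(|\theta-\theta_0|).$$

In a model differentiable in quadratic mean, the mean of a statistic with locally bounded second moment has gradient equal to its covariance with the score [6, Appendix A.5]. So the gradient of $\mathrm{ES}_\alpha$ is $\alpha^{-1}\langle r_q,\dot\ell\rangle$, and an efficient estimator has sensitivity function $\alpha^{-1}Pr_q$. As $\alpha$ varies, $q$ ranges over $\mathbb R$. By Lemma 1, $Pr_q$ is convex for every $q$.

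As $q\to-\infty$, $Pr_q=P\max(x,q)$ converges to $u=Px$, which is therefore convex. Let $m$ be the mean of $F$. Since $\psi,\chi\in\mathcal T$, identity (5) gives

$$\int u'\,dF=\langle x,\psi\rangle=1,\qquad\int xu'\,dF=\langle x,\chi\rangle=m.$$

Thus the nondecreasing function $u'$ is uncorrelated with $x$. It must be constant, so $u=x-m\in\mathcal T$.

Let $W$ be the orthogonal complement of $x-m$ in $\mathcal T$. Then $Qr_q-Pr_q$ is affine, so Lemma 2 applies. In its second alternative, both $\psi$ and $x\psi$ would be continuous and piecewise affine. This forces $\psi$ to be constant, which is impossible for a density on $\mathbb R$. Hence $\dim\mathcal T=2$ and $k=0$.

It follows that $x-m=a\psi+b\chi$ for some $a,b$. Multiplying by $f$ and integrating gives

$$(a+bx)f(x)=\int_x^\infty(y-m)f(y)\,dy>0\qquad\text{for all }x.$$

Therefore $b=0$, $a>0$ and $\psi=(x-m)/a$. So $F$ is Gaussian. □

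Example 4.3 shows that $(0,1)$ cannot be replaced by $(0,\alpha_0)$ for any $\alpha_0<1$.

## 4 Maximum likelihood in location-scale families

### 4.1 The effective risk measure

We now fix one risk measure and drop all differentiability assumptions. Throughout this section $f=e^{-V}$ is a positive continuous density on $\mathbb R$ satisfying

$$f(x)\le K_0(1+|x|)^{-1-\delta}\qquad\text{for some }K_0,\delta>0.\tag{8}$$

Let $\rho$ be finite at $f$. Translating $f$ does not change its location-scale family, so **we place the origin at $\rho(f)$**. The member with parameter $\theta=(\mu,s)$ then has risk $\mu$. For a compactly supported measure $G$, put

$$L(\theta;G)=\int V_\theta\,dG,\qquad V_\theta(x)=V\Big(\frac{x-\mu}s\Big)+\log s.$$

The effective risk measure at a law $G$ is the $\mu$-coordinate of the minimizer of $L(\cdot;G)$, when this is unique. An *ML risk estimator* is any $(T_n)$ that returns the $\mu$-coordinate of a minimizer for the empirical law, whenever a minimizer exists. Its other values are unrestricted.

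**Lemma 3.** *Let $G_0$ be a continuous distribution function and let $M\in\mathbb R$. There are $\varepsilon>0$ and a compact $K\subset\mathbb R\times(0,\infty)$ such that $\{L(\cdot;G)\le M\}\subset K$ for every compactly supported law $G$ with $\sup|G-G_0|\le\varepsilon$.*

*Proof.* Choose $\varepsilon,r,R>0$ such that each of these laws gives mass at most $\delta/(2+2\delta)$ to every interval of length $2r$, and mass at least $1/2$ to $[-R,R]$. By (8),

$$L(\theta;G)+\log K_0\ge\log s+(1+\delta)\int\log\Big(1+\frac{|x-\mu|}s\Big)dG.$$

The right side is at least each of

$$\log s,\qquad\log s+\Big(1+\frac\delta2\Big)\log\frac rs,\qquad\log s+\frac12\log\Big(1+\frac{(|\mu|-R)_+}s\Big).$$

In turn, these bound $s$ from above, $s$ away from zero, and $|\mu|$. □

Suppose $G$ is continuous and compactly supported, with a unique minimizer. For IID data with law $G$, the empirical criteria converge uniformly on compact sets almost surely. By Lemma 3, every ML risk estimator then converges almost surely to the effective risk measure at $G$.

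### 4.2 Sensitivity functions

For a test function $h$, we have $L(\theta;h)=\int V(z)\,s\,h(\mu+sz)\,dz+\log s\int h$. This is smooth in $\theta$ although $V$ is only continuous.

**Definition 4.** A probability density $\pi\in C_c^\infty$ is *standard* if $(0,1)$ is the unique minimizer of $L(\cdot;\pi)$ and the Hessian there is positive definite.

Let $\psi=V'$ and $\chi=x\psi-1$, now as generalized functions. The gradient of $L(\cdot;h)$ at $(0,1)$ is $-(\psi[h],\chi[h])$. For standard $\pi$ it vanishes, and the Hessian is

$$\begin{pmatrix}A&B\\B&C\end{pmatrix},\qquad A=\psi'[\pi],\quad B=(x\psi')[\pi],\quad C=1+(x^2\psi')[\pi].$$

Let $h$ be a test function with zero integral, supported where $\pi>0$. By Lemma 3 and the implicit function theorem, $L(\cdot;\pi+th)$ has a unique minimizer $(\mu_t,s_t)$ for small $|t|$, and it is the only critical point near $(0,1)$. Moreover,

$$\frac{d\mu_t}{dt}\Big|_{t=0}=S_\pi[h],\qquad S_\pi=\frac{C\psi-B\chi}{AC-B^2}=\frac{(C-Bx)\psi+B}{AC-B^2}.\tag{9}$$

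Thus $S_\pi$ is the sensitivity function of [7], taken in a weak sense.

**Lemma 4.** *For every $R>0$, some standard density is positive on $[-R,R]$.*

*Proof.* Fix a density $\pi_0\in C_c^\infty$. Take $K$ from Lemma 3 for this law, with $M=L((0,1);\pi_0)+1$.

The generalized functions $\psi$ and $\chi$ are linearly independent. Otherwise $V$ would be constant or would have a logarithmic singularity. Hence, near any $\theta$, two suitable nonnegative test functions $h$ provide local coordinates $L(\cdot;h)$. Also $V_\theta\ne V_{\theta'}$ for $\theta\ne\theta'$, so some such function separates any two parameters. By compactness, there are nonnegative test functions $b_1,\dots,b_N$ for which $H=(L(\cdot;b_j))_{j\le N}$ is an injective immersion on a neighborhood of $K$. Include among them one that is positive on $\{\mu+sz:(\mu,s)\in K,\ |z|\le R\}$.

For almost every $t\in\mathbb R^N$, the function $L(\cdot;\pi_0)+t\cdot H$ has only nondegenerate critical points in that neighborhood, by Sard's theorem. For almost every $t$ it also has a unique minimizer on $K$. Indeed, its minimum is concave in $t$, hence differentiable almost everywhere, and each minimizer $\theta$ gives a supergradient $H(\theta)$.

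Choose such a $t$ with small positive entries and normalize $\pi_0+\sum t_jb_j$. By Lemma 3 its global minimizers lie in $K$, so there is exactly one, and it is nondegenerate. Standardizing by this minimizer gives the required density. □

**Proposition 1.** *If an ML risk estimator is monotone, then $S_\pi$ is nondecreasing on $\mathbb R$ for every standard $\pi$. If one is subadditive, then every $S_\pi$ is convex on $\mathbb R$.*

*Proof.* First let $\pi$ be positive on $I=(-R,R)$. Fix a small $t$ in (2), apply the estimator to IID copies, and let $n\to\infty$. The estimates for $X$ and $Y$ tend to $0$.

Monotonicity implies that the effective risk at $\pi+th_1$ is nonnegative. Subadditivity implies that the effective risk of $X+Y$, which is twice that at $\pi+th_2$, is nonpositive. Letting $t\downarrow0$ in (9) gives $S_\pi[h_1]\ge0$ and $S_\pi[h_2]\le0$, respectively. This proves the claims on $I$.

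For general $\pi$, take $\pi_R$ from Lemma 4. The mixture $(1-\varepsilon)\pi+\varepsilon\pi_R$ is standard and positive on $I$, and its coefficients $A,B,C$ tend to those of $\pi$ as $\varepsilon\to0$. Let $\varepsilon\to0$, then $R\to\infty$. □

### 4.3 Monotone and coherent procedures

**Theorem 3** (Monotone ML procedures)**.** *Let $f=e^{-V}$ be positive and continuous, satisfy (8), and have $\rho(f)=0$. A monotone ML risk estimator exists if and only if*

$$V(x)=V(0)+a\,x_+^p+b\,x_-^p\qquad\text{for some }a,b>0,\ p\ge1.\tag{10}$$

*In that case the procedure computes an $L^p$-quantile of the data, that is, a minimizer of*

$$\mu\mapsto\sum_i\big(a(x_i-\mu)_+^p+b(x_i-\mu)_-^p\big).\tag{11}$$

*Proof.* Under (10), minimizing $L$ over $s$ leaves an increasing function of (11). The right derivative of the convex function (11) is nonincreasing in each $x_i$. So its smallest minimizer is monotone for every $n$.

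Conversely, suppose a monotone ML risk estimator exists, and let $\pi$ be standard. By Proposition 1, $g=(C-Bx)\psi$ is a nondecreasing function.

Suppose $B\ne0$ and put $m=C/B$. Then

$$-BV'(x)=\frac{g(x)}{x-m}\qquad(x\ne m).\tag{12}$$

Continuity of $V$ at $m$ forces $g(m-)=g(m+)=0$. The right side of (12) is then nonnegative on both sides of $m$. So $V$ is monotone on $\mathbb R$, contrary to (8). We conclude that $\psi$ is nondecreasing and that

$$(x\psi')[\pi]=0\quad\text{for every standard }\pi.\tag{13}$$

Let $h$ be a test function with $\int h=\psi[h]=\chi[h]=0$. By Lemma 4, some standard $\pi$ is positive on its support. The point $(0,1)$ remains critical for $\pi+th$, so this density is standard for small $|t|$. Then (13) gives $(x\psi')[h]=0$. By linear algebra,

$$x\psi'=\beta_0+\beta_1\psi+\beta_2(x\psi-1)$$

for some constants. Testing against a standard density shows that $\beta_0=0$.

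Away from the origin this is a linear differential equation with smooth coefficients, so it holds classically. Since $\psi$ is nondecreasing and $V\to\infty$ at both ends, $\psi$ is bounded away from zero near $\pm\infty$. The equation therefore gives $\psi'/\psi\to\beta_2$ at both ends. This ratio is nonnegative near $+\infty$ and nonpositive near $-\infty$, so $\beta_2=0$.

Thus $\psi=c_\pm|x|^{\beta_1}$ on the two half-lines, with $c_-<0<c_+$. Monotonicity of $\psi$ requires $\beta_1\ge0$. Integration gives (10) with $p=1+\beta_1$. □

**Corollary 1.** *Under the assumptions of Theorem 3:*

1. *A coherent ML risk estimator exists if and only if (10) holds with $p=2$ and $a\ge b$. It is the sample expectile of order $a/(a+b)$.*
2. *A monotone ML risk estimator with bounded sensitivity functions $S_\pi$ exists if and only if (10) holds with $p=1$. It is a historical VaR at level $b/(a+b)$.*

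*Proof.* In the monotone case $B=0$, so $S_\pi=\psi/A$. This is bounded exactly when $p=1$, and then (11) defines a sample quantile. It is convex exactly when $p=2$ and $a\ge b$, which by Proposition 1 is necessary for subadditivity. In that case the set $\{T_n\le0\}=\{\sum_i\psi(x_i)\le0\}$ is a convex cone, so the expectile is coherent, as in [4]. □

That quantiles and expectiles minimize (11), and so maximize asymmetric Laplace and Gaussian likelihoods, is classical [9, 12]. The content of the corollary is that nothing else occurs.

### 4.4 Subadditive procedures

**Theorem 4** (Subadditive ML procedures)**.** *Let $f=e^{-V}$ be positive and continuous, satisfy (8), and have $\rho(f)=0$.*

1. *If an ML risk estimator is subadditive, then $f$ is log-concave.*
2. *Suppose $V\in C^2$ and $V''>0$. A subadditive ML risk estimator exists if and only if $S_\pi$ is convex for every standard $\pi$.*

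*Proof.* 1. Fix a standard $\pi$. By Proposition 1, $g=(C-Bx)\psi$ is convex.

If $B=0$, then $\psi$ is convex. If it decreased anywhere, it would tend to $+\infty$ at $-\infty$, and $V$ would tend to $-\infty$ there. So $\psi$ is nondecreasing.

If $B\ne0$, then (12) and continuity of $V$ give $g(m)=0$. The right side of (12) is then a difference quotient of a convex function, hence nondecreasing. So $V$ is convex or concave, and (8) excludes concavity.

2. Necessity is Proposition 1. For sufficiency, let $\mathbf x$ be a nonconstant sample. In the variables $(1/s,\mu/s)$, its criterion has compact sublevel sets and a positive definite Hessian everywhere. So there is a unique minimizer. Let $z_i=(x_i-\hat\mu)/\hat s$, and define $A,B,C$ and $S$ as in (9) from the empirical law of the $z_i$.

Mollify that law and standardize the result. This gives standard densities, and by convexity of the criterion their coefficients converge to $A,B,C$. Hence $S$ is convex.

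Put $w_i=S'(z_i)/n$. The likelihood equations $\sum\psi(z_i)=\sum\chi(z_i)=0$ give

$$\sum_iw_i=1,\qquad\sum_iw_iz_i=0.$$

Let $\mathbf y$ be another nonconstant sample, with standardized residuals $z_i'$. The likelihood equations for both samples and the convexity of $S$ give

$$0=\sum_i\big(S(z_i')-S(z_i)\big)\ge n\sum_iw_i(z_i'-z_i)=n\sum_iw_iz_i'.$$

Thus $\sum_iw_iy_i\le T_n(\mathbf y)$, with equality at $\mathbf y=\mathbf x$. Assign to each constant sample its common value. Then $T_n$ is a maximum of linear functionals, so it is subadditive. □

**Example 4.1** (Heavy tails)**.** Log-concave densities have exponential moments. So no Student family with fixed degrees of freedom gives a subadditive ML procedure, for any risk measure finite on it. This includes ES at every level.

**Example 4.2** (Laplace and logistic families)**.** Log-concavity is not sufficient. For the Laplace family, $\psi=\operatorname{sign}(x-x_0)$, so $B=x_0A$ and $C=1+x_0^2A$. Then $C-Bx_0=1$, and $S_\pi$ jumps at $x_0$. (Example 3.5 of the report [7] centers the Laplace estimator at the sample mean. We use the likelihood maximizer, which is centered at a median.)

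For the logistic family, $\psi=\tanh((x-x_0)/2)$, and $g=(C-Bx)\psi$ satisfies $g''=-\psi'(2B+g)$. If $g$ were convex it would be bounded above, hence constant, which it is not. Neither family gives a subadditive ML procedure for any risk measure.

**Example 4.3** (Two-piece Gaussian family)**.** Take a density of the form (10) with $p=2$ and $a>b$, and let the risk measure lie at a distance $c\ge0$ to the right of the mode. The ML risk estimator is the expectile plus $c\hat s$. Here $\hat s$ is proportional to the square root of the minimum of (11). It is a partial minimum of a sublinear function, so the estimator is subadditive and homogeneous.

Given $\alpha_0<1$, taking $a/b$ close enough to $1$ places $\mathrm{ES}_\alpha$ to the right of the mode for all $\alpha\le\alpha_0$. This regular non-Gaussian model therefore has efficient subadditive estimators at all those levels.

## 5 An example

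We make Theorem 1 quantitative for VaR in the Gaussian model. Let $F=\Phi$ be the standard normal law, with density $\varphi$, and put $c=\mathrm{VaR}_\alpha(\Phi)$. The ML estimator has asymptotic variance $1+c^2/2$. Historical VaR has asymptotic variance $\alpha(1-\alpha)/\varphi(c)^2\sim1/(\alpha c^2)$ as $\alpha\to0$.

**Proposition 2.** *In the Gaussian model, the infimum of the asymptotic variances of monotone regular estimators of $\mathrm{VaR}_\alpha$ at $\Phi$ is*

$$\frac{2+o(1)}{e\,\alpha c^2}\qquad(\alpha\to0).$$

*To this order it is attained by historical $\mathrm{ES}_\beta$, where $\mathrm{ES}_\beta(\Phi)=c$ and $\beta\sim e\alpha$.*

*Proof.* Let $g$ be the nondecreasing sensitivity function of such an estimator. Take $m<c$ and put $G=(g-g(m))_+$. By (4) and (5),

$$c-m=\int(x-m)\varphi\,dg\le\int(x-m)\varphi\,dG=\langle G,\,x(x-m)-1\rangle.$$

Since $G$ is a 1-Lipschitz function of $g$, its variance is at most $\|g\|^2$. Since $G$ vanishes on $(-\infty,m]$, its variance is at least $\Phi(m)\|G\|^2$. As $G\ge0$, the Cauchy–Schwarz inequality gives

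$$\|g\|^2\ge\frac{\Phi(m)\,(c-m)^2}{\int_m^\infty\big(x(x-m)-1\big)_+^2\,\varphi(x)\,dx}.$$

Choose $m=c-2/c$, so that $\varphi(m)/m\sim e^2\alpha$. After the substitution $x=m+y/m$, the denominator is asymptotic to

$$e^2\alpha\int_0^\infty(y-1)_+^2e^{-y}\,dy=2e\alpha.$$

This proves the lower bound.

For $\alpha<1/2$, define $\beta$ by $\mathrm{ES}_\beta(\Phi)=c$ and put $v=\mathrm{VaR}_\beta(\Phi)$. Then $\mathrm{ES}_\beta=\mathrm{VaR}_\alpha$ on the whole Gaussian model. Historical $\mathrm{ES}_\beta$ differs from $v+(n\beta)^{-1}\sum_ir_v(X_i)$ by $O_P(1/n)$, by the convexity bound used for Theorem 2. It is therefore a monotone regular estimator of $\mathrm{VaR}_\alpha$, with asymptotic variance $\beta^{-2}\operatorname{Var}r_v(X)\sim2/(\beta v^2)$. Finally, $c=v+1/v+O(v^{-3})$ gives $\beta\sim e\alpha$. □

The ratio $e$ between equivalent ES and VaR levels is known from Li and Wang [10]. Proposition 2 gives it an optimality interpretation. It also shows that, for a monotone regular estimator, knowing that the data are Gaussian reduces the variance of historical VaR only by the factor $2/e$ in the limit.

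| Procedure | Monotone | Subadditive | Asymptotic variance |
|---|---|---|---|
| Gaussian ML | no | yes | 3.7 |
| Historical ES at 2.58% | yes | yes | 10.0 |
| Historical VaR at 1% | yes | no | 13.9 |

Table 1: Three estimators of $\mathrm{VaR}_{1\%}$ in the Gaussian model.

## 6 Discussion

### 6.1 Summary of main results

In a regular model on the real line, the efficiency of monotone regular estimators vanishes at high confidence levels. Under the second moment condition, efficient, subadditive and homogeneous estimation of ES at all levels singles out the Gaussian model.

Among the location-scale likelihood procedures of Section 4, monotonicity leaves only the $L^p$-quantiles. Within this family, bounded sensitivity selects $p=1$ and subadditivity selects $p=2$. The conflict found in [7] thus becomes a choice between historical VaR and the expectile.

### 6.2 Re-examining the choice of model

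Replacing VaR by ES is usually motivated by subadditivity, and replacing the Gaussian model by a Student model is motivated by fit. Under maximum likelihood, making both changes turns a subadditive procedure into one that is not. The model and the risk measure therefore have to be assessed together.

Our results have three limits. They concern the axioms on all data sets, and do not say how often violations occur in market data. They use positivity of the density on the whole line: the uniform family, for instance, has a monotone ML estimator of VaR. Finally, they leave open whether a model with shape parameters can have a coherent ML estimator, other than an expectile, at one fixed level. By Theorem 1, in a given regular model such a level cannot be arbitrarily extreme if the estimator is efficient.
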